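# Scoring with Nested Halfspaces: The Cube-Root Rate Is Optimal in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Clémençon and Vayatis treat bipartite ranking as a continuum of nested classification problems. When every level set of the regression function lies in a given VC class, they approach the optimal ROC curve in sup-norm at the rate $n^{-1/3}$, using an exact empirical risk minimizer. We ask what this hypothesis, which bears on all levels at once, permits in polynomial time, and we answer for halfspaces in $\mathbb R^D$. If the regression function has slope at most $L$ across its level sets, a one-pass algorithm achieves the error $Ln^{-1/3}$, up to logarithms. Under the Learning With Errors assumption, no polynomial-time algorithm improves on this by a power of $n$, although unlimited computation achieves about $(D/n)^{2/3}$. The lower bound holds for one fixed, smooth optimal ROC curve, with $D$ an arbitrarily small power of $n$.

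**Keywords** Bipartite ranking · ROC curve · Sup-norm · Nested halfspaces · Statistical-computational gap · Learning With Errors

**Mathematics Subject Classification** Primary 68Q32 · Secondary 62G05 · 68Q17

## 1 Introduction

An optimal scoring function is determined by the level sets of the regression function $\eta$. The RankOver algorithm of Clémençon and Vayatis [3] estimates finitely many of them by constrained empirical risk minimization and overlays the results. Their Theorem 8 bounds its sup-norm error in ROC space by $O(n^{-1/3})$, provided that the class of candidate sets contains *every* level set of $\eta$. They leave open both the optimality of this rate and the implementation of the minimization step. Later work on omniprediction [8, 16] controls all cost-sensitive risks together at the rate $n^{-1/2}$, up to logarithms, again with an optimization oracle.

For halfspaces, no efficient oracle is expected to exist. Even when the Bayes classifier is a halfspace, approaching its risk is hard under lattice assumptions [6]. But that result constrains only one level set. When all of them are halfspaces, the classification problems help one another, and Kalai [13] showed that Lipschitz functions of this kind on the unit ball can be learned in polynomial time. This raises the question studied here: *how much of the statistically possible accuracy does nestedness make available to an efficient algorithm?*

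Let $L$ bound the slope of $\eta$ across its level sets. We show that an efficient algorithm reaches sup-norm error $\varepsilon$ with about $(L/\varepsilon)^3$ examples. Under the Learning With Errors (LWE) assumption, neither exponent can be lowered. With unlimited time, about $D\varepsilon^{-3/2}$ examples suffice, whatever $L$ may be. Thus the exponent $1/3$ is half the statistically achievable one, and it is exactly the computational one.

The main contribution is the lower bound. The closest result known to us concerns halfspaces with random classification noise, where $\eta$ takes two values. There, statistical query and low-degree algorithms need a sample size quadratic in $1/\varepsilon$ [4]. Our bound is cubic and applies to all polynomial-time algorithms. Its first ingredient, a mixture of periodic distributions, comes from [2, 5, 6]. Such mixtures produce regression functions whose level sets are mostly not halfspaces. The new ingredient is a second layer of encryption, with a separate key for each short interval of levels, which turns all the level sets into halfspaces.

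Section 2 defines the statistical and computational models. Section 3 presents the algorithm, and Sect. 4 states the main results. The hard distributions are built in Sect. 5. All proofs are in the Appendix.

## 2 Scoring Under a Computational Constraint

### 2.1 Notations and Setup

Let $X$ take values in the Euclidean unit ball of $\mathbb R^D$ and let $Y\in\{0,1\}$. We write $\eta=\eta(X)=\mathbb P\{Y=1\mid X\}$ and $p=\mathbb EY$. The laws of $X$ given $Y=1$ and $Y=0$ are $G$ and $H$. Affine halfspaces are covered by appending a constant coordinate. A number $M\ge4$ is fixed throughout, and $C$ denotes constants depending only on $M$.

**Definition 1** (Nested halfspace model) For $L\ge1$, the class $\mathcal P(D,L)$ consists of the laws of $(X,Y)$ with the following properties.

- **(A1)** For every $t\in[0,1]$ there is $\theta_t$, with $\|\theta_t\|\le1$, such that $\langle\theta_t,X\rangle$ and $\eta-t$ have the same sign almost surely.
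- **(A2)** The variable $\eta(X)$ has a density bounded by $M$, and $\eta\le1-1/M$.
- **(A3)** For every $t$, $|\eta-t|\le L|\langle\theta_t,X\rangle|$ almost surely.

Conditions (A1) and (A2) are the hypotheses of [3] for halfspaces, with the smoothness requirements relaxed. Condition (A3) is an envelope condition in the spirit of [19], imposed at each level. It holds for monotone single-index models with a Lipschitz link, but the hyperplanes need not be parallel.

*ROC curves and excess risks* The upper level sets of a scoring function $s$ are the sets $\{s>z\}$ and $\{s\ge z\}$. Its ROC curve consists of the points $(H(\varphi),G(\varphi))$, where the test $\varphi$ is a mixture of these two indicators for some $z$. We denote by $d_\infty(s)$ the largest vertical distance from this curve to the optimal curve $\mathrm{ROC}^*$. For a test $\varphi$ and a function $f$, both with values in $[0,1]$, put

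$$\mathcal E_t(\varphi)=\mathbb E\big[(\eta-t)(\mathbb I\{\eta>t\}-\varphi)\big],\qquad \mathcal E(f)=\sup_{t\in[0,1]}\mathbb E\big[|\eta-t|\,\mathbb I\{(\eta-t)(f-t)\le0\}\big].$$

Sets are identified with their indicators. The next lemma is a variant of Proposition 5 in [3].

**Lemma 2** *Assume* (A2).

(i) *Every $f$ with values in $[0,1]$ satisfies $d_\infty(f)\le2M^2\mathcal E(f)$.*

(ii) *For every $s$ and every $t\in(0,1)$, some upper level set $R$ of $s$ satisfies $\mathcal E_t(R)\le d_\infty(s)$.*

### 2.2 Efficient Procedures and the Hardness Assumption

A procedure, possibly randomized, is *efficient* if it runs in time polynomial in $n$ and $D$ and outputs a circuit computing a scoring function. Real inputs are read through their binary digits. The scoring function may have any form.

A quantity is *negligible* if it decays faster than every power of a parameter $d$. Two sequences of laws are *indistinguishable* if every family of circuits of size polynomial in $d$ accepts them with probabilities whose difference is negligible.

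*Hardness assumption (LWE)* Fix any $c>0$, and let $w$ be uniform on $\{\pm1\}^d$. Any polynomial number of independent pairs

$$\big(U,\ \langle w,U\rangle+e \bmod 1\big),\qquad U\text{ uniform on }[0,1)^d,\quad e\sim\mathcal N(0,d^{-2c}),$$

is indistinguishable from the same number of uniform points of $[0,1)^{d+1}$.

This is the form of LWE used in [6], where it is derived from Regev's problem [18] with polynomial modulus through the reductions of [11, 14]. We require hardness against circuits of polynomial size only.

## 3 Ranking by Calibrating the Levels

As observed in [13], condition (A1) makes $(\eta-t)\langle\theta_t,X\rangle$ nonnegative at every point. Hence, if the residual $Y-t$ is nearly orthogonal to $X$ among the points that receive the score $t$, then $\eta$ is close to $t$ on these points. The following algorithm enforces this at all levels of a grid. It does not need to know $L$.

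> **The calibration algorithm**
>
> **Input.** An integer $K\ge8$. Put $\lambda=1/K$. For $0\le k\le K$, set $t_k=k\lambda$, $v_k=0\in\mathbb R^D$ and $c_k=1$.
>
> For $i=1,\dots,n$:
>
> 1. **Prediction.** Let $g_k(x)=c_k\sinh(\lambda\|v_k\|)\langle v_k,x\rangle/\|v_k\|$, with $g_k=0$ if $v_k=0$. Define a probability vector $\pi^i(x)$ on $\{0,\dots,K\}$ as follows. It is the unit mass at $0$ if $g_0(x)\le0$, and the unit mass at $K$ if all $g_k(x)>0$. Otherwise, take the first $k$ with $g_{k+1}(x)\le0$, and split the mass between $k$ and $k+1$ so that $\pi^i_kg_k+\pi^i_{k+1}g_{k+1}=0$ at $x$.
> 2. **Update.** For each $k$, add $\pi_k^i(X_i)(Y_i-t_k)X_i$ to $v_k$, and multiply $c_k$ by $1-4\lambda^2\pi^i_k(X_i)$.
>
> **Output.** With $\bar\pi=n^{-1}\sum_i\pi^i$, the score $\hat s(x)$ is the smallest median of $\sum_k\bar\pi_k(x)\delta_{t_k}$.

Training takes $O(nKD)$ arithmetic operations, and so does each evaluation of $\hat s$.

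**Proposition 3** *Assume* (A1). *Let $n\ge3$, $\delta\in(0,1)$ and $K=\lfloor(n/\log(n/\delta))^{1/3}\rfloor\ge8$. Put $\mu_k=\mathbb E\bar\pi_k(X)$, expectations being over a fresh example. With probability at least $1-\delta$, for all $k$,*

$$\mathbb E\big[\bar\pi_k(X)(\eta-t_k)\langle\theta_{t_k},X\rangle\big]\le12\lambda(\mu_k+\lambda).$$

*Remark 1* (Origin of the ingredients) Randomizing between adjacent levels is a standard device in online calibration [7, 10], and the hyperbolic cosine potential appears in [17]. Level-wise bounds, summed at a logarithmic cost, are used in [12, 15]. The form given here is polynomial-time and dimension-free, and its dependence on $L$ turns out to be sharp.

## 4 Main Results

### 4.1 The Rate Attainable in Polynomial Time

**Theorem 4** *Let $n\ge3$ and $\delta\in(0,1)$, and choose $K$ as in Proposition 3, returning a constant if $K<8$. For every law in $\mathcal P(D,L)$, with probability at least $1-\delta$,*

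$$d_\infty(\hat s)\le CL\,n^{-1/3}\log^{4/3}(n/\delta).$$

**Theorem 5** *Assume* (LWE). *Fix $\gamma\in(0,1/3]$, $c>0$ and an efficient procedure. For every large $n$, there are $D\le n^c$ and a law in $\mathcal P(D,L)$, with $L=n^\gamma$, under which the output $\hat s$ satisfies*

$$d_\infty(\hat s)>L\,n^{-1/3-c}$$

*with probability $1-o(1)$. Under this law, $\eta(X)$ is uniform on $[1/4,3/4]$.*

Taking $\gamma$ and $c$ small rules out every efficient guarantee of the form $\mathrm{poly}(D,L)\,n^{-b}$ with $b>1/3$. Taking $\gamma=1/3$ shows that (A1) and (A2) alone allow no efficient guarantee $\mathrm{poly}(D)\,n^{-b}$ with $b>0$. All the hard laws have the same analytic optimal ROC curve, so knowing this curve does not help.

Weaker envelopes give all the intermediate exponents.

**Corollary 6** *Let $0<\kappa\le1$ and $b_\kappa=2\kappa/(3+3\kappa)$. Replace* (A3) *by $|\eta-t|^{1/\kappa}\le L|\langle\theta_t,X\rangle|$. Then Theorem 4 holds with $n^{-b_\kappa}$ in place of $n^{-1/3}$. Under* (LWE), *for every $c>0$, the conclusion of Theorem 5 holds with $D,L\le n^c$ and the error $n^{-b_\kappa-c}$.*

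*Remark 2* (Scope of the lower bound) The hard marginals live on polynomial surfaces. They have no Lebesgue density, which is a standing convention in [3]. Also, the halfspaces are nested on the support of $X$, as (A1) requires, and not on the whole ball. We make no claim for the smaller models that impose these further conditions.

### 4.2 Comparison with Unlimited Computation

The next bound follows from standard localization. We include it to certify that the obstruction in Theorem 5 is computational.

**Proposition 7** *Under* (A1) *and* (A2), *for $n\ge3$, a procedure with unrestricted running time achieves, with probability at least $1-\delta$,*

$$d_\infty(\hat s)\le C\left(\frac{D\log n+\log(1/\delta)}{n}\right)^{2/3}.$$

## 5 On Hiding a Level Set

We hide two thin parallel slabs, about $\beta$ apart, on which $\eta$ is raised and lowered by $h$. Ignoring powers of the key length $d$, this requires $L\approx h/\beta$. Condition (A2) allows the slabs a mass of about $h$, so missing them costs $h^2$.

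Concealing the slabs leaves a ripple of size $\Delta\approx h\beta$ in the regression function elsewhere, and this ripple violates (A1). We therefore encrypt the ripple in additional coordinates, in such a way that it becomes part of an increasing function of a linear form. The labels then leak information on this form. To limit the leak, we change the key on each interval of levels of length $\Delta$. Such an interval holds about $n\Delta$ examples with signal $\Delta$, so its key is safe while $n\Delta^3\lesssim1$. The resulting error is $h^2\approx L\Delta\approx Ln^{-1/3}$.

### 5.1 Parameters and Periodic Laws

Fix integers $A_2\ge A_1\ge20$, and let $d\to\infty$ along powers of two. All inequalities are for large $d$. Put

$$h=d^{-A_1},\quad\beta=d^{-A_2},\quad\Delta=d^5h\beta,\quad\epsilon=\frac{\Delta}{4d},\quad\bar n=\Delta^{-3},\quad N=\frac h{2\Delta}.$$

Let $Q=[-1/2,1/2)^d$, and let $\mathbf e_d$ be the last basis vector. A *key* is an element of $\{\pm1\}^{d-1}\times\{1\}$. For a key $w$ and an interval $I$ of length at most one, $U_w(I)$ is the uniform law on

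$$\{v\in Q:\langle w,v\rangle\in I+\mathbb Z\}.$$

Under this law, the first $d-1$ coordinates are uniform. Moreover $\langle w,v\rangle=k+e$, where $k\in\mathbb Z$ and $e$ is uniform on $I$ and independent of these coordinates.

**Lemma 8** *Assume* (LWE). *Consider polynomially many intervals $I_i$, with lengths bounded below by an inverse polynomial. For a uniform key $w$, independent draws from the laws $U_w(I_i)$ are indistinguishable from uniform points of $Q$, uniformly in the choice of intervals.*

The construction uses a family of keys $\mathbf w=(w,w_1,\dots,w_N)$.

### 5.2 The Slabs

Let $W(r,v)=\big(\min\{r-1,\ 1+1/d-r,\ 1/2-\|v\|_\infty\}\big)_+$. Draw independently

$$r\sim\mathrm{Unif}[1,1+\tfrac1d],\quad V\sim U_w([0,1/\bar n]),\quad r'\sim\mathrm{Unif}[1+\tfrac2d,1+\tfrac3d],\quad V'\sim U_w([d^{-2},1-d^{-2}]).$$

With probability $W(r,V)$, choose a uniform sign $\sigma$ and set $\xi=rV+\sigma\beta\mathbf e_d$. Otherwise, set $\sigma=0$ and $\xi=r'V'$.

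Put $a=\langle w,\xi\rangle$. If $\sigma\ne0$ and $\langle w,V\rangle\in[0,1/\bar n]$, set $\tau=\sigma$. Otherwise, set $\tau=0$. Then

$$|a-\tau\beta|\le2/\bar n\ \text{ if }\tau=\pm1,\qquad|a|\ge d^{-2}\ \text{ if }\tau=0.\tag{1}$$

In particular, $\tau$ is a function of $a$, and $\mathbb E[\sigma\mid\xi]=\tau$ when $\tau\ne0$.

**Lemma 9** (Size of the ripple)

(i) *$\mathbb P\{\tau=1\}\ge d^{-5}$.*

(ii) *On $\{\tau=0\}$, we have $|\mathbb E[\sigma\mid\xi]|\le d^3\beta$.*

(iii) *If $V$ and $V'$ are instead uniform on $Q$, then $|\mathbb E[\sigma\mid\xi]|\le d^3\beta$ almost surely.*

### 5.3 Encrypting the Ripple

For $\tau=\pm1$, let $S_\tau(a)=(a-\tau\beta)-\tau d^3(a-\tau\beta)^2$. Define

$$\rho=\frac1{d^3a}\ \text{ if }\tau=0,\qquad\rho=\frac{d^2S_\tau(a)}\beta\ \text{ if }\tau=\pm1.$$

By (1), we always have $|\rho|\le1/d$, and

$$\epsilon|\rho|\le d^6h/\bar n\quad\text{if }\tau=\pm1.\tag{2}$$

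For $b\in\{0,1\}$, define $\Psi_0(y)=y+(b-\tfrac12)/8$ on $\mathbb Z+b/2+[0,1/4]$, and interpolate linearly in between. This gives an increasing bijection of $\mathbb R$, with slopes $1/2$, $1$ and $3/2$. Let $\Psi_1$ and $\Psi_{-1}$ be the identity.

Divide $[1/2-h/4,\,1/2+h/4]$ into $N$ intervals of length $\Delta$, with midpoints $u_1<\dots<u_N$. Draw $J$ uniformly from $\{1,\dots,N\}$, independently of the variables above. If $\tau\ne0$, let $Z$ be uniform on $Q$. If $\tau=0$, draw a bit $b$ with

$$\mathbb P\{b=1\mid\xi,J\}=\frac12+8\left(\frac h\epsilon\,\mathbb E[\sigma\mid\xi]-\rho\right),\tag{3}$$

and then draw $Z\sim U_{w_J}(b/2-\rho+[0,1/4])$. By Lemma 9, the number in (3) is within $40/d$ of $1/2$. Placing a bit in the phase in this way is the encryption of [18]. In all cases, put

$$y=\langle w_J,Z\rangle+\rho,\qquad\eta=u_J+\tau h+\epsilon\Psi_\tau(y).\tag{4}$$

We represent $J$ through the classical dyadic decomposition of the order relation. It provides vectors $\phi_j,\omega_j\in\mathbb R^d$, of norm at most $2\log_2N$, such that

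$$\big|\langle\omega_j,\phi_i-\phi_j\rangle-2\,\mathrm{sgn}(i-j)\big|\le1\quad\text{for all }i,j.\tag{5}$$

They are constructed in the Appendix and do not depend on the keys.

The law $P_{\mathbf w}$ has two parts. With probability $h/(32d)$, it produces a *main* point

$$X=d^{-2}\big((1,\xi)\otimes(1,\xi)\otimes(1,Z,\phi_J),\ 0,\ 0\big),$$

with $\eta$ given by (4). Otherwise, it produces a *filler* point $X=d^{-2}(0,\eta,1)$. The law of $\eta$ on filler points is chosen to make its overall law uniform on $[1/4,3/4]$. In both cases, $Y$ is Bernoulli with mean $\eta$.

**Proposition 10** *The filler law exists and does not depend on the keys. Moreover, $P_{\mathbf w}\in\mathcal P(D,L)$ with $D\le d^4$ and $L=d^{11}h/\beta$.*

### 5.4 Indistinguishability

The following lemma controls the leak through the labels. It is related to the robustness of LWE under partial disclosure of the key [9], but here the leak depends on the LWE samples themselves.

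**Lemma 11** (Weak labels) *Assume* (LWE). *Take at most $\Delta^{-2}$ intervals $I_i$ with lengths in $[1/4,1]$, and numbers $m_i\in[1/4,3/4]$. For a uniform key $w$, draw independently $Z_i\sim U_w(I_i)$ and Bernoulli labels $Y_i$ with means $m_i+\epsilon\langle w,Z_i\rangle$. The sample $(Z_i,Y_i)_i$ is indistinguishable from the one obtained with uniform $Z_i$ and the same rule for the labels, uniformly in $(I_i,m_i)_i$.*

Define $P^0_{\mathbf w}$ like $P_{\mathbf w}$, with the same filler points, but with two changes on main points. The vectors $V,V',Z$ are independent and uniform on $Q$, and the label has mean

$$u_J+\sigma h+\epsilon\langle w_J,Z\rangle.\tag{6}$$

**Proposition 12** *Assume* (LWE), *and let the keys be independent and uniform. Every family of polynomial-size circuits accepts samples of size $2\bar n$ from $P_{\mathbf w}$ and from $P^0_{\mathbf w}$ with probabilities differing by $o(1)$.*

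## 6 Conclusion

When all level sets of the regression function are halfspaces, the best sup-norm ROC error in polynomial time is $Ln^{-1/3}$, under LWE and up to arbitrarily small powers of $n$. Nestedness thus makes ranking tractable for moderate slopes, but half of the exponent available to unlimited computation is lost. The corresponding rates for regular marginals, such as log-concave ones, and for other classes of level sets are not determined here.

## Appendix: Proof Section

*Proof of Lemma 2* Every test satisfies $\mathbb E[(\eta-t)\varphi]=p(1-t)G(\varphi)-(1-p)tH(\varphi)$. Comparing $\varphi$ with the most powerful test of the same level gives

$$p(1-t)\big(\mathrm{ROC}^*(H(\varphi))-G(\varphi)\big)\le\mathcal E_t(\varphi),$$

with equality if $H(\varphi)=H(\{\eta>t\})$.

For (i), let $\mathbb I\{f>z\}\le\varphi\le\mathbb I\{f\ge z\}$ with $z\in[0,1]$, and take $t=\min\{z,1-1/M\}$. Wherever $\varphi\ne\mathbb I\{\eta>t\}$, we have $(\eta-t)(f-t)\le0$. Hence $\mathcal E_t(\varphi)\le\mathcal E(f)$. It remains to note that $1-t\ge1/M$ and, by (A2), $p\ge1/(2M)$.

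For (ii), choose $\varphi$ on the ROC curve of $s$ with $H(\varphi)=H(\{\eta>t\})$. Then $\mathcal E_t(\varphi)\le d_\infty(s)$. Since $\mathcal E_t$ is affine, one of the two sets mixed in $\varphi$ satisfies the same bound. □

*Proof of Proposition 3* Let $\Phi_k=c_k\cosh(\lambda\|v_k\|)$, so that $|g_k|\le\Phi_k$. In each case of the prediction step, and for either label,

$$\sum_k\pi_kg_k\,(Y_i-t_k)\le\lambda\sum_k\pi_k\Phi_k,$$

where $\pi_k=\pi^i_k(X_i)$ and $g_k=g_k(X_i)$.

The Hessian of $v\mapsto\cosh(\lambda\|v\|)$ has norm at most $\lambda^2\cosh(\lambda\|v\|)$. Along a segment of length one, this function changes by a factor at most $2$. The increment of $v_k$ has norm at most $\pi_k$, so it increases $\Phi_k$ by at most

$$\lambda\pi_kg_k\,(Y_i-t_k)+\lambda^2\pi_k\Phi_k.$$

The update of $c_k$ then removes at least $2\lambda^2\pi_k\Phi_k$. Therefore $\sum_k\Phi_k$ never exceeds its initial value $K+1$. At the end, $c_k\ge\exp(-8\lambda^2\sum_i\pi^i_k(X_i))$, and so

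$$\|v_k\|\le8\lambda\sum_i\pi_k^i(X_i)+K\log(2K+2).$$

Fix $k$, and put $\zeta_i=\pi^i_k(X_i)\big[(Y_i-t_k)\langle\theta_{t_k},X_i\rangle-8\lambda\big]$. Then $|\zeta_i|\le2\pi_k^i(X_i)$ and $\sum_i\zeta_i\le K\log(2K+2)$. Write $\mathbb E_i$ for the expectation given the first $i-1$ examples. Since $e^z\le1+z+z^2$ for $|z|\le1$, the variable

$$\exp\sum_i\big(\lambda(\mathbb E_i\zeta_i-\zeta_i)-\lambda^2\mathbb E_i\zeta_i^2\big)$$

has mean at most one. With probability at least $1-\delta/(K+1)$, Markov's inequality gives

$$\frac1n\sum_i\mathbb E_i\zeta_i\le4\lambda\mu_k+\frac{2K\log(n/\delta)}n\le4\lambda\mu_k+2\lambda^2.$$

Add $8\lambda\mu_k$ to both sides and take a union bound over $k$. □

*Proof of Theorem 4* The bound is trivial if $K<8$. Otherwise, (A1), (A3) and Proposition 3 give

$$\mathbb E\big[\bar\pi_k(X)(\eta-t_k)^2\big]\le\nu(\mu_k+\lambda)\quad\text{for all }k,\tag{7}$$

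with $\nu=12L\lambda$. We show that (7), for any $\nu\ge\lambda^2$, implies $\mathcal E(\hat s)\le C\nu\log K$. Lemma 2 then concludes the proof.

Given $X$, let $T=t_k$ with probability $\bar\pi_k(X)$. Fix $t$. For $u\ge2\sqrt\nu$, set

$$m(u)=\mathbb P\{|T-t|\le u\},\qquad q(u)=\mathbb E\big[(\eta-T)^2\,\mathbb I\{|T-t|\le u\}\big].$$

Summing (7) gives $q(u)\le\nu(m(u)+3u)$. By (A2) and Chebyshev's inequality, $m(u)\le4Mu+q(u)/u^2$. Hence $m(u)\le7Mu$ and $q(u)\le10M\nu u$.

We now bound $\mathbb E[|\eta-t|\,\mathbb I\{(\eta-t)(T-t)\le0\}]$. On this event, both $|\eta-t|$ and $|T-t|$ are at most $|\eta-T|$. The region $|T-t|\le u_0=2\sqrt\nu$ contributes at most $\sqrt{m(u_0)q(u_0)}\le20M\nu$. Each further dyadic region $u/2<|T-t|\le u$ contributes at most $2q(u)/u\le20M\nu$, and there are $O(\log K)$ of them. Replacing $T$ by its conditional median at most doubles the expectation.

Finite precision changes only the constants. Truncating $X$ within $1/n$ adds at most $\mu_k/n$ in Proposition 3. Computing $g_k$ and $\pi_k$ within $n^{-3}$ adds $O(1/n)$ to the potential at each step. The procedure is therefore efficient. □

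*Proof of Proposition 7* Let $\alpha=(D\log n+\log(1/\delta))/n$, which we may assume is at most one. Take $K=\lceil\alpha^{-1/3}\rceil$, $\lambda=1/K$ and $t_k=k\lambda$. We use the relative deviation inequalities of Vapnik and Chervonenkis [1, Theorem 5.1]. With probability at least $1-\delta$, every event $E=\{X\in R\setminus R',\,Y=y\}$, with $R,R'$ halfspaces, satisfies

$$|P_n(E)-P(E)|\le C\big(\sqrt{\alpha P(E)}+\alpha\big).$$

Let $R_k^*=\{x:\langle\theta_{t_k},x\rangle>0\}$ and $\hat\Gamma_k(R)=P_n[(Y-t_k)\mathbb I_R]$. The symmetric difference of $R$ and $R_k^*$ has mass at most $2M\lambda+\mathcal E_{t_k}(R)/\lambda$. Hence, for a constant $C_1$ and all halfspaces $R$,

$$\big|\hat\Gamma_k(R_k^*)-\hat\Gamma_k(R)-\mathcal E_{t_k}(R)\big|\le\tfrac12\mathcal E_{t_k}(R)+C_1\lambda^2.$$

Choose halfspaces $R_1,\dots,R_K$ that decrease on the sample, with $R_k$ maximizing $\hat\Gamma_k$ up to $C_1\lambda^2$. The sets $R_k^*$ show that this is possible. Then $\mathcal E_{t_k}(R_k)\le4C_1\lambda^2$, and $R_l\setminus R_k$ has mass at most $C\alpha$ for $l>k$. Thus the unions $\tilde R_k=\bigcup_{l\ge k}R_l$ satisfy $\mathcal E_{t_k}(\tilde R_k)\le C\lambda^2$.

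Set $\hat s=\lambda\sum_k\mathbb I_{\tilde R_k}$ and fix $t$. In the definition of $\mathcal E(\hat s)$, points with $|\eta-t|\le2\lambda$ contribute at most $8M\lambda^2$. Points with $\eta>t+2\lambda$ contribute at most $2\mathcal E_{t_k}(\tilde R_k)$, for the first $t_k>t$. Points with $\eta<t-2\lambda$ contribute at most $\mathcal E_{t_k}(\tilde R_k)$, for the first $t_k\ge t$. Apply Lemma 2. □

*Conventions for the reductions* Since the adversaries are circuits, data independent of the key under attack can be fixed by conditioning and stored in the circuit. Bounds are uniform in these data, because a worst choice for each $d$ again defines a family of circuits. The remaining operations are piecewise polynomial maps of variables with bounded densities. They are performed with polynomially many extra digits, which alters the digits that are read only with negligible probability.

*Proof of Lemma 8* Given an LWE pair $(U,B)$ in dimension $d-1$, draw $E$ uniformly from $I_i$, and reduce $(U,E-B)$ modulo one into $Q$. If $B$ is uniform, the result is uniform. Otherwise, its scalar product with the key equals $E-e$ modulo one. Its law is then within $\mathbb E|e|/|I_i|\le d^{-c}/|I_i|$ of $U_w(I_i)$ in total variation. As $c$ is arbitrary, the distinguishing advantage is smaller than any inverse polynomial. □

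*Proof of Lemma 9* (i) The sum $\sum_{l<d}w^{(l)}V^{(l)}$ is symmetric, unimodal and supported in $[-d/2,d/2]$. It therefore lies in $[-1/4,1/4]$ with probability at least $1/(2d)$. In that case, $\langle w,V\rangle\in[0,1/\bar n]$ and $|V^{(d)}|\le1/3$.

The probability that another coordinate exceeds $1/2-d^{-3}$ in modulus is at most $2d^{-2}$. Independently, $r$ is at distance at least $d^{-3}$ from the ends of its interval with probability at least $1/2$. When all these conditions are met, $W\ge d^{-3}$. Thus $\mathbb P\{\tau=1\}\ge d^{-4}/16$.

(ii) Write $\langle w,V\rangle=k+e$ and condition on $e$. For fixed $k\ne0$, the map $(V^{(1)},\dots,V^{(d-1)},r)\mapsto rV$ has Jacobian $r^{d-1}|k+e|$. On the event that $\sigma\ne0$ and this $k$ occurs, $rV$ therefore has the sub-density

$$q_{k,e}(x)=\frac{d\,W(r,x/r)}{|k+e|\,r^{d-1}},\qquad r=\frac{\langle w,x\rangle}{k+e},$$

extended by zero when $r\notin[1,1+1/d]$.

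This function is continuous. Along $\mathbf e_d$, on its support, $r$ moves at speed at most $2$, and $x/r$ at speed at most $3$ in sup-norm. Also, $W$ is $1$-Lipschitz in sup-norm and at most $1/(2d)$. So $q_{k,e}$ is $8d$-Lipschitz along $\mathbf e_d$.

Average over $e$ and sum over the at most $2d$ values $k\ne0$. The result $q$ is $16d^2$-Lipschitz along $\mathbf e_d$. On $\{\tau=0\}$, the product of $\mathbb E[\sigma\mid\xi=x]$ and the density of $\xi$ equals

$$\tfrac12\big(q(x-\beta\mathbf e_d)-q(x+\beta\mathbf e_d)\big).$$

This has modulus at most $16d^2\beta$. It vanishes unless $x\in(1+2/d)Q$ and $1/2\le|\langle w,x\rangle|\le d$.

For such $x$, we have $x/r'\in Q$. The map $r'\mapsto\langle w,x\rangle/r'$ has speed at least $1/4$ and a range of length at most one. It is thus within $d^{-2}$ of an integer on a set of length at most $8d^{-2}$. Hence the density of $r'V'$ at $x$ is at least $e^{-3}(1-8/d)\ge1/25$. Since $\mathbb P\{\sigma=0\}\ge1/2$, we get $|\mathbb E[\sigma\mid\xi]|\le800d^2\beta\le d^3\beta$.

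(iii) The sub-density of $rV$ on $\{\sigma\ne0\}$ is now $q(x)=d\int_1^{1+1/d}r^{-d}W(r,x/r)\,dr$, which is $1$-Lipschitz. The density of $r'V'$ is at least $e^{-3}$ on $(1+2/d)Q$. Conclude as in (ii). □

*Proof of Proposition 10*

*The vectors in (5).* Consider the complete binary tree with $N$ leaves. Give its non-root nodes unit vectors of $\mathbb R^d$ whose pairwise scalar products are at most $d^{-1/3}$ in modulus. Normalized random sign vectors do this, by Hoeffding's inequality.

Let $\phi_i$ be the sum of the vectors on the path to leaf $i$. Let $\omega_j$ be twice the signed sum over the siblings of the nodes on the path to $j$, with sign $+$ for right siblings and $-$ for left ones. The path to $i\ne j$ contains exactly one such sibling, with sign $\mathrm{sgn}(i-j)$, and the path to $j$ contains none. The cross terms total at most $4d^{-1/3}\log_2^2N\le1$.

*The filler law.* On main points, $|y|\le d/2+1$, so $\eta$ is within $\Delta/4$ of its *center* $u_J+\tau h$. Distinct centers are at least $\Delta$ apart. Given $\xi$, $J$ and the bit, the variable $y$ has density at most $4$, and $\Psi_\tau$ has slope one on its support.

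So $\eta$ has a density $f\le4/(N\epsilon)=32d/h$ on main points. The required filler sub-density, $2-hf/(32d)$ on $[1/4,3/4]$, is thus nonnegative. Changing the signs of key coordinates, and of the corresponding coordinates of $V,V',Z$, leaves the law of $\eta$ unchanged. Hence $f$ does not depend on the keys.

*The level sets.* Clearly $\|X\|\le1$ and $D=(d+1)^2(2d+1)+2\le d^4$. For each $t$, we exhibit a linear form $F_t$ in $d^2X$, with coefficient vector of norm at most $d^5$, which has the sign of $\eta-t$ and satisfies

$$|F_t|\ge d^{-4}(\beta/h)\,|\eta-t|.\tag{8}$$

This shows that $\eta$ is a function of $X$, and gives (A1) and (A3) with $L=d^{11}h/\beta$.

Main and filler points use separate coordinates. On filler points, take $F_t=\eta-t$. On main points, take $F_t=\mathrm{sgn}(1/2-t)$ if $|t-1/2|>2h$.

It remains to treat main points when $|t-1/2|\le2h$, in which case $|\eta-t|\le4h$. Let $u_j+\tau_0h$ be a center nearest to $t$. Let $y_t$ be the solution of $u_j+\tau_0h+\epsilon\Psi_{\tau_0}(y)=t$, truncated to $[-d,d]$. Put

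$$\ell_t=\langle w_j,Z\rangle-y_t+2d\,\langle\omega_j,\phi_J-\phi_j\rangle,\qquad F_t=\begin{cases}a^2\ell_t+d^{-3}a&\text{if }\tau_0=0,\\ d^{-2}\beta\,\ell_t+S_{\tau_0}(a)&\text{if }\tau_0=\pm1.\end{cases}$$

These are linear forms in $d^2X$ with coefficient norm $O(d^4)$, and $|\ell_t|\le8d$. If the center of a point is not the chosen one, then $\eta-t$ has the sign of the difference between the two centers. There are three cases.

- *$\tau=\tau_0$.* Here $F_t$ equals $a^2(\ell_t+\rho)$ or $d^{-2}\beta(\ell_t+\rho)$, and the prefactor is at least $d^{-2}\beta$. If $J\ne j$, then by (5), $\ell_t+\rho$ has the sign of $J-j$ and modulus at least one. If $J=j$, then $\ell_t+\rho=y-y_t$, which has the sign of $\eta-t$. Its modulus is at least one if $y_t$ was truncated, and at least $2|\eta-t|/(3\epsilon)$ otherwise.
- *$\tau_0=0$ and $\tau=\pm1$.* By (1), $F_t=a(a\ell_t+d^{-3})$ has sign $\tau$ and modulus at least $d^{-3}\beta/2$.
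- *$\tau_0=\pm1$ and $\tau\ne\tau_0$.* By (1), $\tau_0S_{\tau_0}(a)\le-\beta$. This comes from the linear term if $\tau=-\tau_0$, and from the quadratic term if $\tau=0$. Hence $\tau_0F_t\le-\beta/2$.

In each case the sign is correct and (8) holds. □

*Proof of Lemma 11* Assign each example $i$ to an independent uniform coordinate $l_i\in\{1,\dots,d\}$, and draw its label with mean $m_i+\epsilon d\,w^{(l_i)}Z_i^{(l_i)}$. This changes neither experiment. Except with negligible probability, each coordinate receives at most $2\Delta^{-2}/d$ examples.

Fix such an assignment, the key, the vectors $Z_i$ and a coordinate $l$. Let $\Pi_0$ be the product of the Bernoulli laws with means $m_i$, over the examples assigned to $l$. The actual law of their labels has a density $\Lambda=\prod_i(1+\zeta_i)$ with respect to $\Pi_0$. Under $\Pi_0$, the $\zeta_i$ are independent and centered, with $|\zeta_i|\le\Delta/2$. Consequently,

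$$\mathbb E_{\Pi_0}\Lambda^2\le e^{1/d},\qquad\Big|\log\Lambda-\sum_i\zeta_i\Big|\le\frac1d,\qquad\Pi_0\Big\{\Big|\sum_i\zeta_i\Big|>\frac1{10}\Big\}\le2e^{-d/100},$$

the last bound being Hoeffding's inequality. Thus $|\Lambda-1|\le1/2$ outside an event of negligible $\Pi_0$-probability.

Let $\Pi_1$ have density proportional to $\min\{1,(\Lambda-1/2)_+\}$ with respect to $\Pi_0$. By the Cauchy–Schwarz inequality, this function differs from $\Lambda-1/2$ by a negligible amount in $L^1(\Pi_0)$. So the actual law is within negligible total variation of $(\Pi_0+\Pi_1)/2$. Given $w^{(l)}$ and the $Z_i$, the law $\Pi_1$ can be sampled efficiently by rejection. Sampling $\Pi_0$ does not require $w^{(l)}$.

In both experiments, we may therefore toss an independent fair coin for each $l$, and use $\Pi_0$ or $\Pi_1$ accordingly. Let $S$ be the set of $l<d$ for which $\Pi_0$ is used. Except with negligible probability, $|S|\ge d/3$.

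Condition on the assignment, the coins, the key outside $S$, and the coordinates of all $Z_i$ outside $S\cup\{d\}$. These data have the same law in both experiments. The restriction $w'$ of the key to $S\cup\{d\}$ is still a uniform key. The remaining coordinates of $Z_i$ have law $U_{w'}(I_i')$ in the first experiment, for a known translate $I_i'$ of $I_i$. They are uniform in the second. The labels are generated from them by the same efficient rule, without $w'$. Lemma 8 in dimension $|S|+1$ completes the proof. □

*Proof of Proposition 12* We pass from $P_{\mathbf w}$ to $P_{\mathbf w}^0$ in three steps. Filler points are never altered, and their law does not depend on the keys.

*Step 1.* When $\tau\ne0$, remove the term $\epsilon\rho$ from the label mean. By (2), this changes the law of the sample by at most $2d^6h=o(1)$ in total variation. Every main label now has mean $m+\epsilon\langle w_J,Z\rangle$, where

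$$m=u_J+\tau h\ \text{ if }\tau\ne0,\qquad m=u_J+\epsilon\big(\rho+(b-\tfrac12)/8\big)\ \text{ if }\tau=0.$$

*Step 2.* Condition on $w$, on the filler examples, and on $(\xi,J,b)$ for all main examples. These data are independent of $w_1,\dots,w_N$. The expected number of examples with $J=j$ is $\Delta^{-2}/(8d)$. By Chernoff's bound, all $N$ counts are at most $\Delta^{-2}$, except with negligible probability.

For $j=1,\dots,N$ in turn, replace the vectors $Z$ with $J=j$ by uniform ones, keeping the rule for the labels. All other examples are independent of $w_j$, so Lemma 11 applies to each replacement. Since $N$ is polynomial in $d$, the total advantage is negligible.

Now $Z$ is independent of $(\xi,J,b)$. Averaging over $b$ with (3), the label mean given $(\xi,J,Z)$ is

$$u_J+h\,\mathbb E[\sigma\mid\xi]+\epsilon\langle w_J,Z\rangle,$$

both when $\tau=0$ and when $\tau\ne0$. The observed sample therefore has exactly the same law as if its labels were drawn with mean (6).

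*Step 3.* In this last description, the sample is generated efficiently from the vectors $V$ and $V'$, with no other use of $w$. By Lemma 8, they may be replaced by uniform vectors. The result is a sample from $P^0_{\mathbf w}$. □

*Proof of Theorem 5* We first show that an efficient procedure trained on $n\le\bar n$ examples from $P_{\mathbf w}$, with uniform keys, satisfies

$$\mathbb P\{d_\infty(\hat s)\le d^{-7}h^2\}=o(1).\tag{9}$$

Put $t^*=1/2+h/2$ and $g=h^2/(128d^6)$. Let $\mathcal M$ be the set of main points, recognized by their last coordinate, and define

$$\Gamma(R)=\mathbb E\big[(Y-t^*)\,\mathbb I\{X\in R\cap\mathcal M\}\big].$$

Under $P_{\mathbf w}$, we have $\eta-t^*\ge h/4$ when $\tau=1$. Lemma 9(i) gives $\mathbb E[(\eta-t^*)_+\mathbb I_{\mathcal M}]\ge g$, and hence $\Gamma(R)\ge g-\mathcal E_{t^*}(R)$ for every $R$. If $d_\infty(\hat s)\le d^{-7}h^2$, then by Lemma 2(ii), some upper level set of $\hat s$ has $\Gamma(R)\ge g/2$.

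Under $P^0_{\mathbf w}$, Lemma 9(iii) bounds the regression function on $\mathcal M$ by $1/2+h/4+hd^3\beta<t^*$. So $\Gamma(R)\le0$ for every $R$.

Consider the following test, which has size polynomial in $d$. Train $\hat s$ on $n$ examples. On $\bar n$ fresh examples, maximize the empirical version of $\Gamma$ over the upper level sets of $\hat s$, by sorting. Accept if the maximum exceeds $g/4$.

The upper level sets form a chain. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied to each label, the empirical error is $O_{\mathbb P}(\bar n^{-1/2})$ uniformly over them. This is $o(g)$, because $g\ge d^{-12}\Delta$ while $\bar n^{-1/2}=\Delta^{3/2}\le d^{-17}\Delta$.

The test therefore accepts with probability $o(1)$ under $P^0_{\mathbf w}$. Under $P_{\mathbf w}$, it accepts with probability at least the left side of (9), minus $o(1)$. Proposition 12 proves (9). By averaging, (9) also holds for some fixed choice of keys.

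It remains to choose the parameters. For an integer $A$, put

$$A_1=20+\lceil A(1-3\gamma)/2\rceil,\qquad A_2=A+5-A_1.$$

Fix $A$ so large that $A_2\ge A_1$ and $(3A-1)c\ge50$. Then $\bar n=d^{3A}$. Given a large $n$, let $d$ be the least power of two with $\bar n\ge n$, so that $n\ge\bar n/d$. We obtain

$$D\le d^4\le n^c,\qquad d^{11}h/\beta\le d^{-24}\bar n^{\gamma}\le n^\gamma,\qquad d^{-7}h^2\ge d^{-49}\bar n^{\gamma-1/3}\ge n^{\gamma-1/3-c}.$$

The theorem follows from (9) and Proposition 10. □

*Proof of Corollary 6* Let $u=(L\lambda)^{\kappa/(1+\kappa)}$. Separating the cases $|\eta-t|\le u$ and $|\eta-t|>u$ gives

$$(\eta-t)^2\le u^2+\frac{u^2}{\lambda}\,(\eta-t)\langle\theta_t,X\rangle.$$

By Proposition 3, inequality (7) holds with $\nu=13u^2\le13L\lambda^{3b_\kappa}$. This proves the upper bound.

For the lower bound, take $A_2=\lfloor A_1/\kappa\rfloor$, so that $h^{1/\kappa}\le\beta\le dh^{1/\kappa}$. In the proof of Proposition 10, either $|F_t|\ge|\eta-t|$, or $|\eta-t|\le4h$. In the second case, (8) gives

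$$|\eta-t|^{1/\kappa}\le4^{1/\kappa}(\beta/h)\,|\eta-t|\le4^{1/\kappa}d^4|F_t|.$$

The modified envelope condition therefore holds with $L=d^{12}$. Moreover, $\bar n^{-1/3}\le d^6h^{1+1/\kappa}$, so that $d^{-7}h^2\ge d^{-13}\bar n^{-b_\kappa}$. Choose $A_1$ large, choose $d$ from $n$ as above, and apply (9). □
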